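# Finite Statistical Complexity in One-Dimensional Cellular Automata: Space-Time Machines and Zero–Infinity Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal states are the minimal statistics of a past light-cone that suffice to predict the future light-cone. Their entropy, the statistical complexity, is used to measure organization in cellular automata. This paper asks when it is finite, for stationary finite-alphabet automata on the line and cones of unlimited depth. For every rule, deterministic or noisy, the causal state of a patch two radii wide splits into predictors of two light rays and obeys an exact local recursion. For deterministic rules, I find the exact growth rate of the predictive information and classify the fields of finite patch complexity: they are those generated by two compatible ε-machines on a common state space of finite entropy. I then prove two zero–infinity laws. A mixing, non-constant, binary deterministic automaton has infinite complexity, at points and on patches, unless it is a bipermutive rule running on fair coins, in which case the complexity is zero. For noisy rules in an explicit open set of full measure, the patch complexity is zero under a balance condition and infinite otherwise. For binary rules of radius one in that set, the same holds at points.

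**Keywords:** Cellular automata, random fields, sufficient statistics, statistical complexity, light-cones

## 1 Introduction

The causal states of a time series update recursively, form a Markov chain, and assemble into a generator of the series, its ε-machine (Crutchfield and Young, 1989; Shalizi and Crutchfield, 2001). Shalizi (2003) carried the definition over to random fields by using light-cones as local pasts and futures. Cellular automata have been the main testing ground. There the local causal states have been used to quantify self-organization (Shalizi, Shalizi and Haslinger, 2004), to find coherent structures (Shalizi et al., 2006; Rupe and Crutchfield, 2018a), and to define background domains (Rupe and Crutchfield, 2018b).

These studies reconstruct finitely many states numerically, from truncated cones. To my knowledge, there has been no theory of the objects being approximated. One would like to know what the states of an automaton are, when their entropy is finite, and what takes the place of the ε-machine. I address these questions for stationary automata of radius $c$ on the line. The theory is cleanest for patches of $2c$ adjacent cells, and I will say in each case what carries over to single points.

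1. For every rule, a patch state is a pair of predictors, one for each light ray leaving the patch. It is a function of the two parent states and the patch's own symbols (Theorem 1).
2. For deterministic rules, the predictive information of a point or patch grows at an exactly known rate. The rate is the information crossing the two rays, less the part that arrives at the speed of light (Theorem 3).
3. For deterministic rules, the patch complexity is finite if and only if the field is generated by a *space-time machine* of finite state entropy (Theorem 4). Periodic patch states correspond to periodic families of Latin squares inside the rule table (Corollary 3).
4. For mixing binary deterministic automata, and for almost all noisy rules, the patch complexity is zero or infinite, with an explicit criterion. The same holds at points in the first class, and for binary rules of radius one in the second (Theorems 5 and 6).

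Several tools have close relatives elsewhere. Lemma 1 is a past-measurability statement of the kind found in the theory of Markov chains in random environments (Orey, 1991). The invariance of conditional weights in Lemma 2 is a device of Rudolph (1990), applied to permutive automata by Host, Maass and Martínez (2003), Pivato (2005) and Tal (2026). Here it is needed for arbitrary rules. The ray entropies are directional entropies in the sense of Milnor (1988). The combinatorial skeleton of a space-time machine is a rank-two graph (Kumjian and Pask, 2000; compare Nasu, 1995). The balance condition is the classical condition for an invariant product measure, and Mairesse and Marcovici (2014) studied the independence it produces.

From Shalizi (2003) I use only the definitions and the bound of predictive information by complexity. Section 2 fixes notation, and Section 3 derives the structure of the states. Section 4 computes the predictive information, Section 5 gives the classification, and Section 6 proves the zero–infinity laws.

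## 2 Notation and Preliminaries

### 2.1 The Automaton and the Random Field

Fix a finite alphabet $\mathcal A$ with at least two letters, and a radius $c\ge1$. A *rule* is a transition probability $\theta(y\mid u_{-c},\dots,u_c)$. It is *deterministic* if it takes only the values 0 and 1. A field $X(v,t)$, $(v,t)\in\mathbb Z^2$, obeys the rule if, given all times before $t$, the cells at time $t$ are independent, with laws
$$\theta\big(\cdot\mid X(v-c,t-1),\dots,X(v+c,t-1)\big).$$
The $2c+1$ conditioning cells are the *parents* of $(v,t)$.

The field is *stationary* if its law is invariant under the two light shifts $(v,t)\mapsto(v\pm c,t+1)$. It is *homogeneous* if the law is invariant under all translations, and *mixing* if, in addition, this action of $\mathbb Z^2$ is mixing. Every shift-invariant invariant measure of the automaton gives a homogeneous field. Fields are assumed stationary unless I say otherwise.

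The past cone $L^-(v,t)$ is the configuration on $\{(u,s):|u-v|\le c(t-s)\}$. The future cone $L^+(v,t)$ is the configuration on $\{(u,s):s>t,\ |u-v|\le c(s-t)\}$. I identify configurations with the $\sigma$-algebras they generate, modulo null sets.

One standard fact will be used repeatedly.

**(P)** If a set of cells contains the parents of $(v,t)$, but neither $(v,t)$ nor any cell of its future cone, then the law of $X(v,t)$ given that set is $\theta(\cdot\mid\text{parents})$.

To see this, run the automaton from time $t-1$ with one independent random number per cell. The number used at $(v,t)$ affects no cell of the set.

### 2.2 Patches and Rays

Let $\mathcal B=\mathcal A^{2c}$, and tile space-time with the patches
$$Y(i,j)=\big(X(c(i-j)+s,\ i+j)\big)_{s=1}^{2c}\in\mathcal B,\qquad (i,j)\in\mathbb Z^2 .$$
The steps $e_1=(1,0)$ and $e_2=(0,1)$ are the rightward and leftward light shifts. The patch $z=Y(i,j)$ has a left parent $y=Y(i-1,j)$ and a right parent $x=Y(i,j-1)$, and it is drawn from
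$$\Theta(z\mid y,x)=\prod_{s=1}^{2c}\theta(z_s\mid y_s,\dots,y_{2c},x_1,\dots,x_s).\tag{1}$$
For a deterministic rule I write $z=f(y,x)$.

The cones of a patch are the unions of the cones of its cells, and they are quadrants. In the coordinatewise order, $P^-(p)$ consists of the $Y(p')$ with $p'\le p$, and $P^+(p)$ of those with $p'\ge p$, $p'\ne p$. When the argument is omitted, $p=(0,0)$. The future cone is bounded by the two *rays*
$$U=(Y(n,0))_{n\ge1},\qquad V=(Y(0,n))_{n\ge1},$$
whose first $n$ terms are written $U_n$ and $V_n$.

For the $s$-th cell of $Y(0,0)$,
$$P^-(-1,-1)\subset L^-\subset P^-,\qquad P^+(1,1)\subset L^+\subset P^+.\tag{2}$$
More exactly, $L^-$ consists of $P^-(-1,-1)$, the cell itself, the first $s$ cells of each $Y(0,j)$ with $j<0$, and the last $2c-s+1$ cells of each $Y(i,0)$ with $i<0$.

### 2.3 Causal States and Statistical Complexity

I identify a causal state with the conditional law that defines it, translated to the origin.

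**Definition 1 (Causal States).** The local causal state is $S_{\rm loc}=\mathrm P(L^+\mid L^-)$, and the patch causal state is $S(p)=\mathrm P(P^+(p)\mid P^-(p))$. The statistical complexities are $C_{\rm loc}=H[S_{\rm loc}]$ and $C_{\rm pat}=H[S]$.

Entropies are in bits, and a variable that is not discrete has infinite entropy. For a field that is not homogeneous, $C_{\rm loc}$ refers to any one fixed cell. By sufficiency and data processing (Shalizi, 2003, Section 3.2),
$$I[L^-;L^+]\le C_{\rm loc},\qquad I[P^-;P^+]\le C_{\rm pat}.\tag{3}$$
A complexity vanishes exactly when the two cones are independent. Hence, by (2), $C_{\rm pat}=0$ implies $C_{\rm loc}=0$.

## 3 Structure of the Field of States

### 3.1 Screening

Let $\mathcal G$ be the half-plane $(Y(i,j))_{i\le0}$. It contains $P^-$ and $V$, and it is invariant under the shift $e_2$. Fix $m\ge1$, and let $\xi_j$ be the first $m$ cells of the string $Y(1,j)Y(2,j)\cdots$.

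By (1), the parents of each cell of $\xi_j$ lie in $Y(0,j)$, in $\xi_{j-1}$, or earlier in $\xi_j$. By (P), given $\mathcal G$, the sequence $(\xi_j)$ is therefore a Markov chain. Its step from $j-1$ to $j$ is a stochastic matrix $K_{Y(0,j)}$, determined by the rule and $Y(0,j)$. Writing $\mu_j=\mathrm P(\xi_j\mid\mathcal G)$ as a row vector,
$$\mu_j=\mu_{j-1}K_{Y(0,j)}.\tag{4}$$
The matrices for different $m$ are consistent, so $K_y$ also acts on laws of infinite rays. Everything in this section has a mirror image, with matrices $K'_y$.

**Lemma 1 (Screening).** For every rule, $\mathrm P(U\mid\mathcal G)=\mathrm P(U\mid P^-)$.

*Proof.* Put $\mu_{j,n}=\mathbf E[\mu_j\mid P^-(0,n)]$. By (4), $\mu_n=\mu_0K$, where $K=K_{Y(0,1)}\cdots K_{Y(0,n)}$ is a function of $P^-(0,n)$. Hence $\mu_{n,n}=\mu_{0,n}K$. Stochastic matrices do not increase $\ell^1$ distances, so stationarity gives
$$\mathbf E\|\mu_0-\mu_{0,0}\|_1=\mathbf E\|\mu_n-\mu_{n,n}\|_1\le\mathbf E\|\mu_0-\mu_{0,n}\|_1 .$$
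The cones $P^-(0,n)$ increase to $\mathcal G$, so the right side tends to zero by martingale convergence. Thus $\mu_0=\mu_{0,0}$, for every $m$. ∎

### 3.2 Splitting and Recursion

For $k=1,2$, define the *ray predictor*
$$R_k(p)=\mathrm P\big((Y(p+ne_k))_{n\ge1}\mid P^-(p)\big).$$

**Theorem 1 (Splitting and Recursion).** For every rule and every stationary field, $U$ and $V$ are independent given $P^-$. The state $S(p)$ and the pair $(R_1(p),R_2(p))$ determine each other, and
$$R_1(p)=R_1(p-e_2)\,K_{Y(p)},\qquad R_2(p)=R_2(p-e_1)\,K'_{Y(p)}.\tag{5}$$

*Proof.* Since $V$ is part of $\mathcal G$, Lemma 1 gives the conditional independence. By (P), given $P^-$, $U$ and $V$, the interior of $P^+$ is filled in from the two rays by $\Theta$. So $S$ is a function of $(R_1,R_2)$, and these are marginals of $S$. Finally, by Lemma 1, the first equation in (5) is just (4). The second is its mirror image. ∎

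Thus the joint field $(Y,S)$ is itself a two-parent stochastic cellular automaton, in general with infinitely many states. Its rule depends on $\theta$ alone, even if $\theta$ has several invariant measures.

### 3.3 Deterministic Rules

When a cone is advanced one step, it acquires an infinite fringe of new cells. For a deterministic rule, one patch of the fringe determines the rest. In this case $K_y$ is a map, which I write $\phi_y$.

**Lemma 2 (Conservation).** For a deterministic rule, almost surely $\phi_{Y(0,1)}$ is a bijection from the support of $\mu_0$ onto that of $\mu_1$, and it preserves probabilities. In particular, $\mu_1(\xi_1)=\mu_0(\xi_0)$. Moreover, every $\xi_j$ with $j\le0$ is a function of $\xi_0$ and $P^-$.

*Proof.* By (4), $\mu_1$ is the image of $\mu_0$ under $\phi=\phi_{Y(0,1)}$, so $\mu_1(\xi_1)\ge\mu_0(\xi_0)$. The two sides have the same law, by stationarity, so they are equal almost surely. Given $\mathcal G$, the map $\phi$ is fixed and $\xi_0$ has law $\mu_0$. Therefore $\mu_1(\phi(x))=\mu_0(x)$ for every $x$ in the support of $\mu_0$, which is the first claim.

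It follows that $\xi_{j-1}$ is determined by $\xi_j$, $Y(0,j)$ and $\mu_{j-1}$. For $j\le0$ the last two are functions of $P^-$, by Lemma 1. Now induct downward. ∎

**Theorem 2 (Finite Fringe).** For a deterministic rule, $P^-(p+e_k)$ is generated by $P^-(p)$ and $Y(p+e_k)$. There are functions $\delta_1,\delta_2$ such that
$$S(p+e_k)=\delta_k\big(S(p),Y(p+e_k)\big).\tag{6}$$
The patch states along any path with steps $e_1,e_2$ form a Markov chain.

*Proof.* The first claim is Lemma 2 with $m=2c$, and its mirror image. Both $Y(p+e_k)$ and $P^+(p+e_k)$ lie in $P^+(p)$. So $S(p+e_k)$ is obtained by conditioning the law $S(p)$ on $Y(p+e_k)$ and restricting it to the smaller cone. This defines $\delta_k$. The earlier states on a path are functions of $P^-(p)$, and the law of $Y(p+e_k)$ given $P^-(p)$ is a function of $S(p)$. This gives the Markov property. ∎

**Corollary 1.** For a deterministic rule, $C_{\rm loc}\le C_{\rm pat}+(2c+2)\log_2|\mathcal A|$.

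*Proof.* Use the description of $L^-$ following (2). Apply Lemma 2 with $m=s$, and its mirror image with $m=2c-s+1$. They show that $L^-$ is generated by $P^-(-1,-1)$ and $2c+2$ cells of $P^+(-1,-1)$. So $S_{\rm loc}$ is obtained from $S(-1,-1)$ by conditioning on those cells and restricting. ∎

## 4 Predictive Information

In this section and the next, the rule is deterministic. Let $h_k$ be the entropy rate of the time series $(Y(ne_k))_{n\in\mathbb Z}$, and put
$$r_k=H[Y(e_k)\mid P^-],\qquad \kappa=(h_1-r_1)+(h_2-r_2).$$
The past of each ray lies in $P^-$, so $r_k\le h_k$.

The number $h_1$ is the rate at which information appears on the rightward ray. By Lemmas 1 and 2, $r_1$ is the entropy of the entire leftward ray $i=1$ given $\mathcal G$. It is thus the information carried along that ray from the infinitely remote past, at the speed of light. In this sense $\kappa$ measures the information that does not travel at light speed.

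Let $E_n$ be the mutual information between $P^-$ and the first $n$ time steps of $P^+$. Define $E_n^{\rm loc}$ in the same way from $L^-$ and $L^+$. Put
$$\varepsilon_1(n)=H[U_n]-nh_1,\qquad \varepsilon_2(n)=H[V_n]-nh_2 .$$
These are non-negative and $o(n)$, and they increase to the excess entropies of the rays.

**Theorem 3 (Growth Law).** For every stationary field with a deterministic rule,
$$n\kappa+\max_k\varepsilon_k(n)\ \le\ E_n\ \le\ n\kappa+\varepsilon_1(n)+\varepsilon_2(n),\tag{7}$$
$$E_n-4\log_2|\mathcal B|\ \le\ E^{\rm loc}_{n+2}\ \le\ E_{n+2}.\tag{8}$$
Hence $E_n/n$ and $E_n^{\rm loc}/n$ both tend to $\kappa$. The predictive information, of a point or of a patch, is finite if and only if $\kappa=0$ and both rays have finite excess entropy. These conditions are necessary for either complexity to be finite.

*Proof.* The first $n$ steps of $P^+$ are generated by $(U_n,V_n)$. By Theorem 2 and the chain rule, $H[U_n\mid P^-]=nr_1$ and $H[V_n\mid P^-]=nr_2$. The conditional independence in Theorem 1 then gives
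$$E_n=H[U_n,V_n]-n(r_1+r_2).$$
Subadditivity yields the upper bound in (7).

For the lower bound, let $U^{(l)},V^{(l)}$ be the translates of $U_n,V_n$ by $ln\,e_1$. Filling in an $n\times n$ square shows that $V^{(l+1)}$ is a function of $U^{(l)}$ and $V^{(l)}$. Therefore
$$Nnh_1-H[V_n]\le H[U_{Nn}\mid V_n]\le\sum_{l=0}^{N-1}H[U^{(l)}\mid V^{(l)}]=N\,H[U_n\mid V_n].$$
Letting $N\to\infty$ gives $H[U_n\mid V_n]\ge nh_1$. Thus $H[U_n,V_n]\ge n(h_1+h_2)+\varepsilon_2(n)$, and symmetrically with $\varepsilon_1$.

The upper bound in (8) follows from (2). For the lower bound, the first $n+2$ steps of $L^+$ contain the first $n$ steps of $P^+(1,1)$. By Theorem 2, $P^-(1,1)$ is generated by $P^-(-1,-1)\subset L^-$ and four more patches. The remaining claims follow from (7), (8) and (3). ∎

For example, take $c=1$ and fair coins. The identity rule has $h_k=1$ and $r_k=0$, so $\kappa=2$. Rule 90, which adds the two outer parents modulo 2, has $h_k=r_k=2$, so $\kappa=0$.

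The choice of $c$ matters. If $c$ is larger than the true radius, the rule ignores its outermost arguments. Then $Y(1,0)$ is a function of $\mathcal G$, so $r_1=0$ by Lemma 1, and likewise $r_2=0$. By Theorem 2, one past cone then determines the whole field. Running rule 90 with $c=2$ raises its complexity from zero to infinity.

Theorem 3 also applies to the growth of complexity from an initial condition, which is the usual test of self-organization.

**Corollary 2.** Start a deterministic automaton at time 0 from a shift-invariant law. Let $C(t)$ be the local complexity at time $t$, with the past cone cut off at time 0. Suppose the law of the configuration converges weakly, and the homogeneous field of the limit law has unbounded $E_n$. Then $C(t)\to\infty$.

*Proof.* For $t\ge m$, $C(t)$ is at least the mutual information between the depth-$m$ past cone and the depth-$n$ future cone. That quantity converges to its value in the limit field. Take the supremum over $m$ and $n$, and use (8). ∎

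## 5 Classification of Finite Complexity

### 5.1 Space-Time Machines

**Definition 2 (Space-Time Machine).** A space-time machine for $f$ has a countable state set $Q$ with a strictly positive probability vector $\pi$. For $k=1,2$ and $q\in Q$, it has an emission law $p_k(\cdot\mid q)$ on $\mathcal B$, with support $\Sigma_k(q)$, and a transition map $\delta_k(q,\cdot):\Sigma_k(q)\to Q$. These satisfy three conditions.

* **(M1)** For each $k$, $\pi$ is stationary for the chain $q\mapsto\delta_k(q,x)$, $x\sim p_k(\cdot\mid q)$.
* **(M2)** For $y\in\Sigma_2(q)$, the map $f(y,\cdot)$ is a probability-preserving bijection from $\Sigma_1(q)$ to $\Sigma_1(\delta_2(q,y))$. For $x\in\Sigma_1(q)$, the map $f(\cdot,x)$ is a probability-preserving bijection from $\Sigma_2(q)$ to $\Sigma_2(\delta_1(q,x))$.
* **(M3)** For such $x,y$ and $z=f(y,x)$, we have $\delta_1(\delta_2(q,y),z)=\delta_2(\delta_1(q,x),z)$.

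A space-time machine is thus two ordinary machines on the same states, whose steps can be exchanged by means of the rule. When $Q$ is finite, the conditions are a finite list of equations.

To *run* the machine from a state $q(0)$, let machine 1 emit $U$ and let machine 2 independently emit $V$, recording their states along the two axes. Then fill in the quadrant one square at a time, taking the symbol from $f$ and the state from (M3). By (M2) and induction, for every $p\ge0$,
$$Y(p+e_k)\in\Sigma_k(q(p)),\qquad q(p+e_k)=\delta_k\big(q(p),Y(p+e_k)\big).$$

**Lemma 3 (Generation).** Every space-time machine generates a unique stationary field $(q,Y)$ with the following properties: $q(p)$ has law $\pi$, and, given all states and symbols at points $p'\le p$, the quadrant ahead of $p$ is a run from $q(p)$.

*Proof.* In a run, condition on $q(0)$ and $Y(e_1)$. I claim that the quadrant ahead of $e_1$ is a run from $q(e_1)$. Its first ray is emitted by machine 1 and is independent of $V$. Its second ray, $(Y(1,j))_{j\ge1}$, is a function of $V$. Given $V_j$, the symbol $Y(0,j+1)$ has law $p_2(\cdot\mid q(0,j))$. By (M2),
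$$Y(1,j+1)=f\big(Y(0,j+1),Y(1,j)\big)$$
then has law $p_2(\cdot\mid q(1,j))$. So the second ray is emitted by machine 2, which proves the claim. The same holds for $e_2$.

By the claim and (M1), the runs started at $(-n,-n)$ with law $\pi$ are consistent. Kolmogorov's theorem gives a stationary field on $\mathbb Z^2$, and any field with the stated properties must be this one.

Now follow the path from $(-n,-n)$ through $(0,-n)$ to the origin. By the claim, given the initial state and the subsequent symbols on the path, the quadrant ahead of the origin is a run from $q(0)$. These data determine all states and symbols in $(-n,0]^2$. Indeed, by the injectivity in (M2), $q(p)$, $Y(p+e_1)$ and $Y(p+e_1+e_2)$ determine $Y(p+e_2)$, and hence $q(p+e_2)$. Let $n\to\infty$. ∎

### 5.2 The Classification

**Theorem 4 (Classification).** For a stationary field with a deterministic rule, the following are equivalent.

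* **(a)** $C_{\rm pat}<\infty$.
* **(b)** $\kappa=0$, and both rays have finite statistical complexity as time series.
* **(c)** The field is generated by a space-time machine with $H[\pi]<\infty$.

When they hold, $S$ is equivalent to the pair of ordinary causal states of the two rays. The values of $S$ form a space-time machine, and $S$ is a function of the state of every machine as in (c). So $C_{\rm pat}$ is the least value of $H[\pi]$, and there are finitely many patch states if and only if a finite machine generates the field.

*Proof.* *(a) ⇔ (b).* By Theorem 3, either condition includes $\kappa=0$. Then
$$H[U_n\mid P^-]=nr_1=nh_1=H\big[U_n\mid Y(i,0),\ i\le0\big].$$
The past of the ray is part of $P^-$, so it yields the same conditional law for $U_n$ as $P^-$ does. Thus $R_1$ is the causal state of the first ray, and $R_2$ that of the second. By Theorem 1, $H[S]=H[R_1,R_2]$, which proves the equivalence.

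*(a) ⇒ (c).* Let $Q$ be the set of atoms of $S$, and $\pi$ its law. Let $p_k(\cdot\mid q)$ be the law of $Y(e_k)$ under $q$, and take $\delta_k$ from (6). Stationarity gives (M1).

Given $S=q$, the symbols $Y(e_1)$ and $Y(e_2)$ are independent. So every triple $(q,x,y)$ in Definition 2 has positive probability, and almost sure identities hold for it. Now (M2) is Lemma 2 with $m=2c$, together with its mirror image. Both sides of (M3) equal $S(1,1)$. By Theorems 1 and 2, the quadrant ahead of any $p$ is a run from $S(p)$, so the machine generates the field.

*(c) ⇒ (a).* Put $r=H[Y(e_1)\mid q(0)]$. Along the ray, each state is a function of the previous state and the new symbol. By Lemma 3,
$$H[U_n\mid P^-,q(0)]=H[U_n\mid q(0)]=nr.$$
Hence $H[U_n]\le nr+H[\pi]$, which gives $h_1\le r$. Therefore
$$H[U_n\mid P^-]=nr_1\le nh_1\le nr=H[U_n\mid P^-,q(0)].$$
Conditioning cannot increase entropy, so equality holds, and $U_n$ is independent of $q(0)$ given $P^-$. Thus $R_1=\mathrm P(U\mid P^-,q(0))$, which is a function of $q(0)$. The same is true of $R_2$. By Theorem 1, $S$ is a function of $q(0)$, and $C_{\rm pat}\le H[\pi]$. ∎

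By Corollary 1, all the fields in Theorem 4 have finite complexity at points as well.

### 5.3 Domains

Rupe and Crutchfield (2018b) call a field a domain when its causal states are periodic in space and time. They found that many domains, but not all, come from additive parts of the rule, and they left open how to describe domains in terms of the rule. Their reconstructions use truncated point cones and the supports of the predictive laws. For patch states the question has a complete answer.

Call $f:\Sigma'\times\Sigma''\to\Sigma$ a *Latin square* if it is bijective in each argument when the other is fixed.

**Corollary 3 (Domains).** For a stationary field with a deterministic rule, the following are equivalent.

* The field $S$ is almost surely a translate of one doubly periodic pattern.
* There is a doubly periodic family of non-empty sets $\Sigma(p)\subset\mathcal B$ such that $f:\Sigma(p-e_1)\times\Sigma(p-e_2)\to\Sigma(p)$ is a Latin square for every $p$. Up to a uniformly random translation of the family, the patches at each time are independent and uniform on their sets $\Sigma(p)$.

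*Proof.* Suppose $S$ is periodic. The translate that occurs is uniformly distributed, by stationarity, and every past cone determines it. Condition on it, so that the states are non-random.

By Lemma 1, $Y(i,j)$ is then independent of the half-plane $i'<i$, and also of the half-plane $j'<j$. So simultaneous patches are independent. Also, the law $\nu_p$ of $Y(p)$ is the emission law from either parent state. By (M2), $f$ is a Latin square on the supports, and
$$\nu_{p-e_2}(x)=\nu_p(f(y,x))=\nu_{p-e_1}(y)$$
for all $x,y$ in them. Hence each $\nu_p$ is uniform.

Conversely, given the family, let $Q$ be the set of its translates, with $\pi$ uniform. Let $\delta_k$ translate by $e_k$ whatever symbol is emitted, and let the emissions be uniform on the appropriate sets. This is a space-time machine. By Theorem 4, the causal state of its field is a function of $q$, and so is periodic. The state field determines the sets $\Sigma(p)$, so the first part shows that the time slices have the stated law. For a deterministic rule, the laws of the slices determine the field. ∎

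## 6 Zero–Infinity Laws

### 6.1 Deterministic Binary Rules

A deterministic rule is *bipermutive* if it is bijective in its leftmost argument when the others are fixed, and likewise in its rightmost argument.

**Theorem 5 (Deterministic Zero–Infinity Law).** Let $X$ be a mixing, non-constant field obeying a deterministic binary rule of any radius. If the rule is bipermutive and the time slices are independent fair coins, then $C_{\rm loc}=C_{\rm pat}=0$. Otherwise $C_{\rm loc}=C_{\rm pat}=\infty$, and the predictive information is infinite too. In all cases, each $R_k$ is either the constant fair-coin law or the point mass at the ray that actually occurs.

*Proof.* Take $m=1$ in Lemma 2. The weight $\mu_0(\xi_0)$ is invariant under the shift $e_2$, so by mixing it is a constant $\omega$. As $\mu_0$ is a law on two points, $\omega$ is $1$ or $1/2$. By homogeneity, the value of every cell $(v,t)$ has conditional probability $\omega$ given its *left half-plane*, $\{(u,s):u+cs<v+ct\}$.

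Suppose $\omega=1$. Then each cell is a function of its left half-plane. Adding one line $u+cs=\text{const}$ at a time shows that $U$ is a function of $\mathcal G$. By Lemma 1 it is a function of $P^-$, so $R_1$ is the point mass at $U$, and $E_n\ge H[U_n]$.

If $H[U_n]$ were bounded, the law of the two-sided ray would have an atom. By stationarity that atom would be a periodic sequence, and by mixing it would have probability one. Homogeneity would then make $X$ constant. So $E_n\to\infty$, and (8) and (3) make both complexities infinite.

Suppose $\omega=1/2$. Then each cell is a fair coin, independent of its left half-plane. It follows that the time slices are fair coins and that $R_1$ is the fair-coin law. Every value $w$ of $Y(0,1)$ has positive probability, so by Lemma 2 every $\phi_w$ is a bijection. That is, the rule is bijective in its rightmost argument.

Conversely, suppose the slices are fair and the rule is bijective in its rightmost argument. Fix the cells of the left half-plane of $(v,t)$ at an early time $-T$. They determine that half-plane at all later times. Moreover, $X(v,t)$ is then a bijective function of the next cell to their right, which is an independent fair coin. Letting $T\to\infty$ gives $\omega=1/2$.

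The mirror argument treats $R_2$. If both weights are $1/2$, then $S$ is constant by Theorem 1. Otherwise one of them is $1$. ∎

Both hypotheses are needed. The shift rule on fair coins has $C_{\rm loc}=1$, and it is not mixing along one light direction.

For the alphabet, let $X$ be rule 90 on fair coins, a mixing field (Ledrappier, 1978). Put $X'(v,t)=X(v,t)\,(1+X(v,t-1))\in\{0,1,2\}$. This is a mixing deterministic automaton of radius one, whose past cones carry the same information as those of $X$. Given $L^-(0,0)$, the cells $X(v,0)$ with $v\ne0$ are independent fair coins, so the local state of $X'$ is a function of $X(0,0)$. The law of $X'(0,1)$ does depend on $X(0,0)$, so $C_{\rm loc}=1$.

### 6.2 Noisy Rules

For $w\in\mathcal A^{2c}$, define stochastic matrices $M_w(u,y)=\theta(y\mid w,u)$ and $M'_w(u,y)=\theta(y\mid u,w)$.

**Definition 3.** A rule is *nonsingular* if all its probabilities are positive and all the matrices $M_w,M'_w$ are invertible. It is *balanced* if the $M_w$ have a common stationary probability vector, and so do the $M'_w$.

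The nonsingular rules form an open set of full measure. Among them, the balanced rules have measure zero.

**Theorem 6 (Noisy Zero–Infinity Law).** Let $X$ be any stationary field obeying a nonsingular rule.

* **(a)** If the rule is balanced, $C_{\rm pat}=C_{\rm loc}=0$. Otherwise $S$ has no atoms, and $C_{\rm pat}=\infty$.
* **(b)** Either $S_{\rm loc}(v,t)$ is a function of the single cell $X(v,t)$, or $C_{\rm loc}=\infty$.
* **(c)** If the rule is binary of radius one and is not balanced, then $C_{\rm loc}=\infty$.

The proof uses a version of the familiar principle that random matrix products do not concentrate on proper subspaces (Furstenberg, 1963).

Let $(A_w)$ be a finite family of strictly positive, invertible stochastic matrices. They contract the simplex uniformly. So for each index sequence, the limit
$$\lambda=\lim_{n\to\infty}\nu A_{w_n}\cdots A_{w_1}$$
exists and does not depend on the probability vector $\nu$. Let $\Lambda$ be the set of all such limits, and $W$ its affine hull. Then $W$ is a single point exactly when the $A_w$ have a common stationary vector. Since $\Lambda A_w\subset\Lambda$, invertibility gives $WA_w=W$.

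**Lemma 4 (Non-Concentration).** Suppose the indices are random, and each takes every value with conditional probability at least $\eta>0$ given the previous ones. Then $\lambda$ lies in any given proper affine subspace $Z$ of $W$ with probability zero.

*Proof.* Choose an affine basis of $W$ from $\Lambda$, with an index sequence for each basis point. Let $\Lambda_i$ be the set of limits whose first $N$ indices agree with those of the $i$-th point. For large $N$, any choice of one point from each $\Lambda_i$ is still an affine basis. So every proper affine subspace misses some $\Lambda_i$.

Given $w_1,\dots,w_n$, we have $\lambda\in Z$ exactly when the limit for the remaining indices lies in $Z(A_{w_n}\cdots A_{w_1})^{-1}$. This is again a proper affine subspace of $W$. The next $N$ indices therefore exclude $\lambda\in Z$ with conditional probability at least $\eta^N$. Hence $\mathrm P(\lambda\in Z)\le(1-\eta^N)^l$ for every $l$. ∎

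*Proof of Theorem 6.* Let $\theta_*$ be the least probability in the rule. The probability of a finite space-time trapezoid is that of its base times a product of factors $\theta$. Changing one cell outside the base changes at most $2c+2$ factors. So, given any set of other cells, a cell takes each value with probability at least $\theta_*^{2c+2}/|\mathcal A|$. This supplies the hypothesis of Lemma 4 whenever the indices are disjoint blocks of $2c$ cells.

*(a)* Suppose the $M_w$ have a common stationary vector $\rho$, and feed a ray of independent $\rho$-cells into $K_y$. Each output cell is obtained by applying some $M_w$ to a fresh input cell, with $w$ determined by $y$ and earlier cells. So the output again consists of independent $\rho$-cells. For each $m$ the matrices $K_y$ are strictly positive, and iterating (4) shows that $R_1$ is this product law. If the rule is balanced, $R_2$ is constant too, and so is $S$.

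Suppose instead that the $M_w$ have no common stationary vector. For $m=1$ we have $K_w=M_w$, and $\mu_0$ is the limit with indices $w_n=Y(0,1-n)$. By Lemma 4 it has no atoms. It is a function of $S$, so $S$ has none. The case of the $M'_w$ is symmetric.

*(b)* Put the point at the origin. At time $-s$, with $s\ge1$, let $w_s$ be the rightmost $2c$ cells of $L^-$, and consider the $n$ cells just to their right. By (P), these pass to the $n$ cells just right of the cone at time $-s+1$ through the matrix $A_{w_s}$, where
$$A_w(u,y)=\prod_{i=1}^n\theta\big(y_i\mid(wu)_i,\dots,(wu)_{i+2c}\big)$$
and $wu$ denotes concatenation. This matrix is strictly positive. It is also invertible: replace $u_n$ by $y_n$, then $u_{n-1}$ by $y_{n-1}$, and so on. Each replacement is block diagonal, with blocks among the $M_{w'}$.

Given $L^-$ and the configuration at time $-T$, the strips on the two sides of the cone evolve independently up to time 0. Let $T\to\infty$. Then, given $L^-$, the $n$ cells on the two sides of the origin have the product law $\lambda_L\otimes\lambda_R$. Here $\lambda_R\in W_R$ is the limit with indices $w_1,w_2,\dots$, and $\lambda_L\in W_L$ is its mirror image. For $n$ large enough, the conditional probability of a given cylinder in $L^+$ is
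$$\Phi\big(\lambda_L,X(0,0),\lambda_R\big),$$
where $\Phi$ is affine in its first and last arguments separately.

The blocks $w_2,w_3,\dots$ are disjoint from $w_1$, from the origin, and from the cells that determine $\lambda_L$. By Lemma 4 and $W_RA_{w_1}=W_R$, given $X(0,0)$ and $\lambda_L$, the vector $\lambda_R$ avoids any prescribed proper affine subspace of $W_R$. The mirror statement holds for $\lambda_L$.

Suppose that some $\Phi(\cdot,x,\cdot)$ is not constant on $W_L\times W_R$. By symmetry, assume that it depends on $\lambda_R$ for some $\lambda_L$. The $\lambda_L$ for which it does not form a proper, possibly empty, affine subspace, which has probability zero. So $\Phi$ has no atoms on the event $X(0,0)=x$, and $C_{\rm loc}=\infty$. Otherwise every $\Phi(\cdot,x,\cdot)$ is constant, and $S_{\rm loc}$ is a function of $X(0,0)$.

*(c)* By symmetry, assume that the $M_w$ have no common stationary vector. Suppose that $C_{\rm loc}<\infty$, so that every $\Phi(\cdot,x,\cdot)$ is constant. Regard the limits $\lambda_R$, for all $n$ together, as laws on a half-line. Let $D$ be the linear span of their differences. Then $DA_w\subset D$, with equality on every $n$-cell marginal.

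The transition matrix from $X(0,1),\dots,X(n,1)$ to the first $n+1$ terms of
$$X(0,1),\ X(1,1),\ X(1,2),\ X(2,2),\ X(2,3),\ X(3,3),\ \dots$$
is invertible. Indeed, at each time we keep two cells $w$ and apply $A_w$ to those on their right. All these terms lie in $L^+$. So the law of $L^+$ determines, linearly, that of $X(1,1),X(2,1),\dots$. Constancy of the $\Phi$ therefore gives
$$\sum_{r=0}^1\Delta(r,\cdot)A_{(x,r)}=0\qquad(\Delta\in D,\ x\in\{0,1\}),\tag{9}$$
where $\Delta(r,\cdot)$ is the signed measure obtained by fixing the first coordinate at $r$. Also,
$$(\Delta A_{(l,x)})(y,\cdot)=\sum_{r=0}^1\theta(y\mid l,x,r)\,\Delta(r,\cdot)A_{(x,r)}.\tag{10}$$
Summing (10) over $y$ and using (9), we see that $\Delta A_w$ vanishes when its first coordinate is summed out. Since $A_w$ maps each finite marginal of $D$ onto itself, the same is true of every $\Delta\in D$. Thus $\Delta(1,\cdot)=-\Delta(0,\cdot)$. Call this signed measure $\gamma$. Equation (9) now reads
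$$\gamma A_{(x,0)}=\gamma A_{(x,1)}.\tag{11}$$

Let $G$ be the affine space of those $\gamma$ with total mass one. It is non-empty, because the first marginals of the $\lambda_R$ are not all equal. By (10) and (11), the measure attached to $\Delta A_{(l,x)}$ is $\gamma A_{(x,r)}$ multiplied by $\theta(1\mid l,x,1)-\theta(1\mid l,x,0)$. This factor is non-zero by nonsingularity. So $GA_w\subset G$ for all $w$.

The first marginals of $G$ form an affine space preserved by every $M_w$. It is not a single point, so it spans $\mathbb R^2$. Hence (11) gives $M_{(x,0)}=M_{(x,1)}=:N_x$. We have $N_0\ne N_1$, since there is no common stationary vector.

Let $\gamma_2$ be the second marginal of $\gamma$. The second marginal of $\gamma A_{(x,r)}$ is then $\gamma_2N_r$. By (11), $\gamma_2N_0=\gamma_2N_1$, and this equation has at most one solution $\rho$ of mass one. So $\gamma_2=\rho$ for every $\gamma\in G$. Applying this to $\gamma A_{(x,r)}\in G$ gives $\rho N_r=\rho$ for both $r$. Thus the $M_w$ have a common stationary vector, a contradiction. ∎

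## 7 Conclusion

For stationary automata on the line, predicting a patch's future light-cone reduces to predicting its two boundary rays. For deterministic rules, this reduction gives the growth rate of the predictive information and identifies the space-time counterpart of the ε-machine. It also shows that finite complexity is exceptional: the two rays must carry no information beyond what arrives at the speed of light. In the classes covered by the zero–infinity laws, a finite, non-zero estimate of the complexity reflects the truncation or resolution used in the reconstruction, since the exact value is zero or infinite.

Three questions remain. For deterministic rules, I have shown that finite patch complexity implies finite complexity at points, but not the converse in general. The noisy law does not cover singular rules, which include non-permutive binary rules with independent flip noise. Finally, the proofs use the fact that each cross-section of a light ray is finite, so they do not extend as they stand to higher dimensions or general networks.
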